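# KronCal: Removing Kronecker Ill-Conditioning in Θ(log log κ) Queries, with Applications to Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-aware optimizers such as Muon and Shampoo target ill-conditioning that acts on the rows and columns of a weight matrix, and bilevel optimization can square this ill-conditioning. However, the cost of removing it has been unknown. We determine this cost for Hessians that lie within a factor $\kappa_\star$ of an unknown Kronecker product whose dense factors have condition number up to $\kappa$. Our method, KronCal, reduces the condition number to $\kappa_\star^{O(1)}$ with $O(\log\log\kappa)$ Hessian–vector products. For square matrices, this count depends on neither the dimension nor $\kappa_\star$. We prove that every randomized method needs $\Omega(\log\log\kappa)$ queries, even for $\kappa_\star=2$. When only one factor is unknown, we find the dimension-free complexity of strongly convex minimization in all parameters: it is $\Theta(\kappa_\star\log(1/\epsilon)+\log\log\kappa)$ for $\epsilon\le1/(2\kappa_\star)$. For nonconvex stochastic bilevel problems that are well conditioned after an unknown change of row and column bases, KronCal replaces a multiplicative polynomial in $\kappa$ by an additive $\log\log\kappa$, which is again necessary.

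## 1 Introduction

**1) Background and Motivation.** In bilevel optimization (BLO), an upper-level (UL) objective is evaluated at the solution of a lower-level (LL) problem. The cost of BLO grows quickly with the LL condition number $\kappa_{\rm LL}$. Known first-order lower bounds are $\Omega(\kappa_{\rm LL}^{5/2}\epsilon^{-2})$ with exact gradients (Chen et al., 2026) and $\Omega(\kappa_{\rm LL}^{8}\epsilon^{-6})$ with stochastic ones (Gu et al., 2026).

When the variables are weight matrices, ill-conditioning often has a special form. Correlated inputs distort one side of the matrix and correlated outputs distort the other, so the Hessian resembles a Kronecker product. This is the premise of K-FAC (Martens and Grosse, 2015), and it is a common explanation for the success of Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024).

Qin et al. (2026) observed that the bilevel composition can square such an imbalance, and they proposed BiMuon to counter it with orthogonalized UL updates. Their guarantee, however, remains polynomial in the condition number. The elementary remedies are also expensive. Krylov methods pay a polynomial in the condition number, and reading the two factors of an $m\times n$ layer off the Hessian takes $m+n$ products. This leaves a basic question:

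> **(Q): How many queries does it take to remove ill-conditioning caused by an unknown matrix geometry?**

**2) Technical Challenges and Major Contributions.** There are two difficulties. First, the Hessian is only approximately a Kronecker product. Even a factor-two discrepancy lets stiff directions leak into flat ones and hide their curvature. Second, the two factors obstruct each other. Estimating the row factor from a few products requires many columns of comparable weight, and finding such columns requires the column factor.

Our main tool is an identity for Gaussian matrices with arbitrary covariance: Shampoo-type factors computed from *one* sample already control a fresh sample. Combining these factors with Muon's whitening matrix shrinks the *logarithm* of an averaged condition number by a constant factor per round. We obtain three results.

- **Calibration.** KronCal reduces the condition number to $\kappa_\star^{O(1)}$ with $O(\rho\log\log\kappa)$ Hessian–vector products, where $\rho$ is the aspect ratio of the matrix variable (Theorem 1). The Hessian may be resampled in every round.
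- **Optimality.** Every randomized method needs $\Omega(\log\log\kappa)$ queries (Theorem 2). With one unknown factor, our upper and lower bounds also match in $\kappa_\star$ and $\epsilon$ (Theorem 3).
- **Bilevel optimization.** BiMuon needs $\Omega(\kappa_{\rm LL})$ iterations in the worst case on its own motivating model (Proposition 1). After calibration, Kronecker ill-conditioning enters the complexity of nonconvex stochastic BLO only through an additive $\log\log\kappa$ (Theorem 4).

## 2 Related Work

Three lines of research bear on (Q).

**1) Complexity of Bilevel Optimization.** Stochastic hypergradient methods have complexity $\mathrm{poly}(\kappa_{\rm LL})\,\epsilon^{-4}$ up to logarithms (Ji et al., 2021; Qin et al., 2026). A polynomial dependence on $\kappa_{\rm LL}$ is unavoidable for unstructured problems (Chen et al., 2026; Gu et al., 2026; Zhang et al., 2026). We identify a part of the ill-conditioning that is almost free.

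**2) Muon and Conditioning.** Ma et al. (2026) prove condition-number-free convergence of Muon on specific models, including matrix factorization. Gonon et al. (2026) and Shulgin et al. (2026) show that its behavior on quadratics depends on the shape of the spectrum and on the conditioning of the iterate. The latter work also uses one-sided matrix curvature bounds of the kind in (1) below. These papers analyze particular updates, whereas we determine the complexity of the problem class.

**3) Learning Preconditioners.** The closest algorithmic precedent is PSGD (Li, 2018; 2024), which fits Kronecker preconditioners to random Hessian–vector products. The closest guarantees concern other families. Kunstner et al. (2023) and Tyurin et al. (2026) compete with the best diagonal preconditioner at a cost polynomial in the dimension. Jambulapati et al. (2023) recover preconditioners from a given finite dictionary, with polynomial dependence on $\kappa_\star$ and polylogarithmic overhead. Franks et al. (2021) estimate the factors of an exactly Kronecker covariance. To our knowledge, no earlier bound for dense, approximate Kronecker factors is subpolynomial in both the dimension and $\kappa$.

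We borrow several tools. Our potential is the logarithm of the measure of Dennis and Wolkowicz (1993). Lemma 1 is an instance of Gaussian integration by parts for resolvents, as in Haagerup and Thorbjørnsen (2005), and can be read as a quantitative form of a lemma of Flanders (1962). The square-root recursion in our whitening phase resembles the scaled Newton iteration for the polar factor (Byers and Xu, 2008). Our trace estimators follow Hutchinson (1989). Lemma 4 combines Nesterov's (2004) chain with the block Krylov reduction idea of Chewi et al. (2023).

## 3 Problem Statement and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\operatorname{cond}$ for the condition number. The operator $\Delta\mapsto A\Delta B$ is denoted by $A\otimes B$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $\kappa\ge16$ and $\kappa_\star\ge2$.

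### 3.1 Optimization under an Unknown Matrix Geometry

**1) Kronecker Conditioning.** We study symmetric operators $\mathcal H$ on $\mathbb R^{m\times n}$ that satisfy

$$A\otimes B\preceq\mathcal H\preceq\kappa_\star\,A\otimes B,\qquad A,B\succ0,\qquad \operatorname{cond}(A),\operatorname{cond}(B)\le\kappa.\tag{1}$$

The algorithm knows $\kappa$ and $\kappa_\star$, but not $A$ or $B$. The case $B=I$ is called *one-sided*. The operator $\mathcal H$ itself need not have any product structure.

**2) Query Complexity.** Let $h$ be a $C^2$ function whose Hessian satisfies (1) at every point, with fixed $A,B$. A *query* returns the value and gradient of $h$ at a point, or one Hessian–vector product. The goal is a point $\widehat X$ with

$$h(\widehat X)-\min h\le\epsilon\,(h(0)-\min h).\tag{2}$$

Let $\mathsf Q_2(\kappa,\kappa_\star,\epsilon)$ be the least number of queries that suffices, for every square shape and every such $h$, to achieve (2) with probability $2/3$. Define $\mathsf Q_1$ in the same way for the one-sided case.

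### 3.2 Bilevel Imbalance Survives Orthogonalization: A Quadratic Case Study

A BLO problem minimizes $\Phi(X)=f(X,Y^\star(X))$, where $Y^\star(X)=\arg\min_Y g(X,Y)$. With isotropic validation data, the motivating model of Qin et al. (2026) can be written as

$$g(X,Y)=\tfrac12\langle Y,(H_{\rm LL}-\mu I)Y\rangle+\tfrac\mu2\|Y-X\|_F^2,\qquad f(X,Y)=\tfrac12\|Y-Y_{\rm val}\|_F^2,\tag{3}$$

where $H_{\rm LL}\succeq\mu I$. Then $\nabla^2\Phi=\mu^2H_{\rm LL}^{-2}\otimes I$. Call a possibly randomized method *flattened* if it is equivariant in distribution under all orthogonal maps of $\operatorname{vec}(X)$.

**Proposition 1.** *For every $\kappa_{\rm LL}\ge2$ and integer $q\ge0$, there is a square instance of (3) with $\operatorname{cond}(H_{\rm LL})\le\kappa_{\rm LL}$ on which, after $q$ exact hypergradient evaluations from $X_0=0$,*

$$\Phi(\widehat X)-\min\Phi\ge\tfrac12e^{-8(q+1)/\kappa_{\rm LL}}\,(\Phi(0)-\min\Phi).$$

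*This holds for BiMuon with any stepsizes, any momentum, and either exact or Newton–Schulz orthogonalization. It holds with probability at least $3/4$ for every flattened method.*

The proof is in Appendix A. If $f$ in (3) is replaced by any loss in $Y$ with Hessian between $I$ and $\kappa_\star I$, then $\Phi$ satisfies the one-sided form of (1). Theorem 3 will solve all such square problems in $O(\kappa_\star\log(\kappa_\star/\epsilon)+\log\log\kappa)$ queries to $\Phi$, where $\kappa=\max\{16,\kappa_\star,\kappa_{\rm LL}^2\}$.

## 4 The Proposed KronCal Algorithm

### 4.1 Muon and Shampoo as Changes of Basis: A Primer

For a matrix $W$ of full row rank, Muon uses the direction $(WW^*)^{-1/2}W$. One damped Shampoo step is proportional to $(I+WW^*/t^2)^{-1/4}\,W\,(I+W^*W/t^2)^{-1/4}$. KronCal computes such factors from Hessian responses and accumulates them in a change of variables $X=P\widetilde XQ^\top$.

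In the new variables, $\mathcal H$ becomes $\mathcal H_{P,Q}[\Delta]=P^\top\mathcal H[P\Delta Q^\top]Q$, and

$$M\otimes N\preceq\mathcal H_{P,Q}\preceq\kappa_\star M\otimes N,\qquad M=P^\top AP,\quad N=Q^\top BQ.$$

Our aim is to make the unobserved matrices $M$ and $N$ well conditioned.

A *real probe* is $W=\mathcal H_{P,Q}[\Xi]$ for a fresh standard Gaussian matrix $\Xi$. A *complex probe* uses $\Xi=(\Xi_1+i\Xi_2)/\sqrt2$ and costs two products. A *trace estimate* $\hat h$ is the average of $\langle\Xi,W\rangle$ over 800 real probes, divided by the number of matrix entries.

### 4.2 The Proposed KronCal Algorithm

**1) Balancing.** This phase acts on a square variable. For a positive definite Hermitian $U$, "updating $P$ by $U$" means $P\leftarrow P(\operatorname{Re}U)^{1/2}$, and likewise for $Q$. Each round makes one of three moves.

- *Left move (probability $1/18$).* Concatenate 16 complex probes into $\mathbf W=[W_1,\dots,W_{16}]$. Update $P$ by $(\mathbf W\mathbf W^*)^{-1/2}$.
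- *Right move (probability $1/18$).* Make the left move on the transposed problem.
- *Two-sided move (probability $16/18$).* Draw complex probes $W_0,W$ and let $t=\sigma_{\lceil n/2\rceil}(W_0)$ be the median singular value of $W_0$. If $\sigma_{\lceil n/2\rceil}(W)>t$, do nothing. Otherwise update $P$ by $U$ and $Q$ by $V$, where

$$U=(I+WW^*/t^2)^{-1/2},\qquad V=(I+W^*W/t^2)^{-1/2}.\tag{4}$$

The left move can be misled when a few columns dominate. The two-sided move makes progress in exactly that situation.

**2) Shifted Whitening.** Balancing controls the eigenvalues only on average, and this phase removes the outliers. Let $C_0,C_1,C_2$ be the absolute constants fixed in Appendix C. On an $m\times n$ variable, a *left shifted step* with shift $t>0$ draws $s=C_0\lceil m/n\rceil$ real probes and sets

$$S=\frac{C_1}{snt}\sum_{i=1}^s(W_i+t\Xi_i)(W_i+t\Xi_i)^\top,\qquad P\leftarrow PS^{-1/2}.\tag{5}$$

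*Left whitening with parameter $\vartheta\ge1$* keeps $Q$ fixed and builds $P$ from scratch. It computes $\hat h$ at $P=I$, and sets $P=(4\kappa\hat h)^{-1/2}I$ and $\chi=8\kappa_\star\vartheta\kappa^2$. It then repeats the following $\lceil\log_2(2\log\kappa)\rceil$ times: apply (5) with $t=\kappa_\star\vartheta/\sqrt\chi$, and set $\chi\leftarrow C_2\kappa_\star\vartheta\sqrt\chi$. The right versions are obtained by transposition.

---

**Algorithm 1** KronCal (for $m\ge n$; transpose otherwise)

1. If $n\le\log\log\kappa$, read off the compressions $A'$ and $B'$ of $\mathcal H$ to the first column and to the first row. Set $P=A'^{-1/2}$ and $Q=B'^{-1/2}$, and go to line 6.
2. Restrict to the first $n$ rows. From $P=Q=I_n$, run $\lceil36\log(2\log\kappa)\rceil$ balancing rounds.
3. Compute $\hat h$ and make one right shifted step with $t=\hat h$.
4. On all $m$ rows, run left whitening with $\vartheta_1=\kappa_\star^{C_3}$.
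5. Run right whitening with $\vartheta_2=e(C_2\kappa_\star\vartheta_1)^2$.
6. Rescale $P$ using one Rayleigh quotient, and return $P,Q$.

---

Appendix C specifies the absolute constant $C_3$ and the final rescaling.

## 5 Query Complexity Analysis of KronCal

### 5.1 Assumptions

**Assumption 1 (Hessian Oracle).** The products are grouped into rounds, one for each move, step or estimate above. All products in a round use one operator satisfying (1). The factors $A,B$ are fixed. The operator may change between rounds and depend on the past, but not on the random choices of the current round.

This covers the Hessian at a fixed point, as well as freshly sampled mini-batch Hessians that each satisfy (1).

### 5.2 Complexity Results of KronCal

We begin with the identity behind the balancing phase. It requires nothing of the covariance.

**Lemma 1 (One Sample Controls the Next).** *Let $W=\sum_j\xi_jE_j$, where the $E_j\in\mathbb C^{a\times b}$ are fixed and the $\xi_j$ are independent standard complex Gaussians. Let $W'$ be an independent copy. For fixed $t>0$ and $U,V$ as in (4),*

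$$\mathbb E\|UW'V\|_F^2=t^2\,\mathbb E\operatorname{tr}(I-U^2)\le at^2.$$

For an $n\times n$ matrix $M\succ0$ and $x\in(0,1]$, let $\lambda_M(x)$ be its $\lceil xn\rceil$-th largest eigenvalue. Define

$$\omega(M)=\log\frac{\operatorname{tr}M}{n}-\frac1n\log\det M\in[0,\log\operatorname{cond}(M)].$$

**Lemma 2 (Contraction of the Log-Conditioning).** *Under Assumption 1, a balancing round maps $(M,N)$ to $(M',N')$ with*

$$\mathbb E[\omega(M')+\omega(N')]\le\tfrac{35}{36}\,(\omega(M)+\omega(N))+\log\kappa_\star+C.$$

**Lemma 3 (Shifted Step).** *Under Assumption 1, with probability at least $1-4e^{-sn/2}$, the matrix in (5) satisfies*

$$\lambda_N(\tfrac12)\,M\preceq S\preceq\frac{C_2}{2}\Big(\frac{\kappa_\star^2\|M\|\|N\|^2}{t}\,M+tI\Big).$$

These lemmas lead to our main result.

**Theorem 1 (Doubly Logarithmic Calibration).** *Let $\rho=\lceil\max\{m/n,n/m\}\rceil$. Under Assumption 1, KronCal uses at most $C\rho\log\log\kappa$ products. With probability at least $0.9$, its output satisfies*

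$$\kappa_\star^{-C}I\preceq(P^\top AP)\otimes(Q^\top BQ)\preceq I.$$

**Theorem 2 (Matching Lower Bound).** *Let $n\ge36$ and $T\ge1$ be integers with $4T^2\le n$ and $n^{60\cdot2^T}\le\kappa$. For every randomized method making fewer than $T$ queries, there is a quadratic on $\mathbb R^{n\times n}$, satisfying (1) with $B=I$ and $\kappa_\star=2$, on which (2) fails for $\epsilon=1/2$ with probability at least $0.9$. In particular, the choice $n=\lceil\log\kappa\rceil$ shows that $(1-o(1))\log_2\log\kappa$ queries are necessary.*

**Theorem 3 (Tight Complexity with One Unknown Factor).** *Let $\kappa_\star\le\kappa$ and $0<\epsilon\le1/(2\kappa_\star)$. In the one-sided case, (2) can be achieved with probability $0.9$ using*

$$\big\lceil\sqrt7\,\kappa_\star\log(2/\epsilon)\big\rceil+C\lceil m/n\rceil\,(\kappa_\star\log\kappa_\star+\log\log\kappa)$$

*queries. Moreover, with absolute implied constants,*

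$$\mathsf Q_1(\kappa,\kappa_\star,\epsilon)=\Theta\big(\kappa_\star\log(1/\epsilon)+\log\log\kappa\big).$$

The proofs are in Appendices B–E. Running gradient descent after Theorem 1, and using $\mathsf Q_2\ge\mathsf Q_1$, gives the following.

**Corollary 1 (Two Unknown Factors).** *In the parameter range of Theorem 3,*

$$c\,\big(\log\log\kappa+\kappa_\star\log(1/\epsilon)\big)\le\mathsf Q_2(\kappa,\kappa_\star,\epsilon)\le C\log\log\kappa+\kappa_\star^{C}\log(1/\epsilon).$$

**Remark 1.** If $\mathcal H=A\otimes I$ exactly and $m=n$, the single product $\mathcal H[I]$ reveals $A$. Theorem 2 shows that no such constant-query procedure survives a factor-two model error.

**Remark 2.** We have not optimized the exponent $C$, and the value given by the proof is large. A further $\rho\kappa_\star^{O(1)}$ products reduce the condition number of the calibrated problem to $49\kappa_\star^3$ (Appendix E).

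## 6 KronCal for Nonconvex Stochastic Bilevel Optimization

Let $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$. We call $(F,G)$ *standard* if it meets the assumptions of Qin et al. (2026):

- Almost surely, $G(X,\cdot\,;\zeta)$ is $\mu$-strongly convex. The function $\Phi$ is bounded below.
- Almost surely, $\nabla F$ and $\nabla G$ are $L$-Lipschitz, and $F$, $\nabla^2_{XY}G$ and $\nabla^2_{YY}G$ are Lipschitz with fixed constants.
- The derivative oracles are unbiased, samples are independent, and $\nabla_YG$ has variance at most $\sigma^2$.

We use their Theorem 1(i). On a standard problem, $T$ iterations of exact-polar BiMuon with their schedule take $O((L/\mu)T\log T)$ oracle calls, and a uniformly random iterate satisfies

$$\mathbb E\|\nabla\Phi(X_R)\|_*\le C_{\rm pol}T^{-1/4}.\tag{6}$$

Here $C_{\rm pol}$ depends only on the constants above, on upper bounds for $\Phi(X_0)-\inf\Phi$ and $\|Y_0-Y^\star(X_0)\|_F$, and on the smaller side $r$ of $X$.

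**Assumption 2 (Hidden Geometry).** There are a standard pair $(\bar F,\bar G)$ and unknown operators $\mathcal S_X,\mathcal S_Y$, each of the form $A^{1/2}\otimes B^{1/2}$ with $\operatorname{cond}(A),\operatorname{cond}(B)\le\kappa$, such that

$$F(X,Y;\xi)=\bar F(\mathcal S_XX,\mathcal S_YY;\xi),\qquad G(X,Y;\zeta)=\bar G(\mathcal S_XX,\mathcal S_YY;\zeta).$$

The sampled operators $\nabla_{YY}^2G$, $\nabla^2_{XY}G$ and $(\nabla^2_{XY}G)^*$ can be applied to several directions, at one call per product. In addition, one of the following holds:

- (a) $\mathcal S_X=I$.
- (b) At the initial point, $\|D_X\nabla_Y\bar G[\Delta]\|_F\ge\nu\|\Delta\|_F$ for all $\Delta$ almost surely, with known $\nu>0$.

Case (a) allows Kronecker ill-conditioning at the LL. Case (b) allows it at both levels.

**Theorem 4 (Calibrated BLO).** *Let Assumption 2 hold, and let $\rho$ bound the aspect ratios of $X$ and $Y$.*

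*(i) KronCal followed by BiMuon on the vectorized calibrated variable uses*

$$O(\rho\log\log\kappa)+\widetilde O(\epsilon^{-4})$$

*oracle calls. Conditionally on a calibration event of probability at least $0.8$, it achieves $\mathbb E\|\mathcal S_X^{-1}\nabla\Phi(X_R)\|_F\le\epsilon$. The second term depends only on $\nu$ and on the constants and initial errors of $(\bar F,\bar G)$, and not on $\kappa$ or the dimensions. With matrix polar updates, the same holds in the nuclear norm, with a constant that also depends on $r$.*

*(ii) The term $\log\log\kappa$ is necessary in any dimension-free bound. There are square, noiseless instances of case (b), with all constants absolute, on which reaching $\|\mathcal S_X^{-1}\nabla\Phi\|_F\le1/6$ with probability above $0.1$ takes $\Omega(\log\log\kappa)$ calls.*

The proof is in Appendix F. In case (a), the criterion is ordinary stationarity. In case (b), it is stationarity in the hidden well-conditioned coordinates, so flat and stiff UL directions are resolved equally well.

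## 7 Conclusion

We showed that the dimension-free cost of removing Kronecker ill-conditioning is $\Theta(\log\log\kappa)$ queries, both for strongly convex minimization and for nonconvex stochastic BLO. The upper bound accumulates the whitening matrices of Muon and Shampoo, computed on random Hessian responses. Our results count queries in exact arithmetic, and we make no empirical claims. The optimal exponent of $\kappa_\star$ with two unknown factors remains open.

## Appendix A. Proofs for the Quadratic Case Study

Fix $b\ge2$ and $q\ge0$. Put $d=q+2$ and $\theta=(b-1)/(b+1)$, so that $\theta^2\ge e^{-8/b}$. On $\mathbb R^d$, define

$$\psi(x)=\frac{1}{2(1-\theta)^2}\Big[(1-\theta^2)(x_1-1)^2+\sum_{i=2}^d(x_i-\theta x_{i-1})^2\Big].$$

Its minimum is $0$, attained at some $x^\star$, and $\nabla\psi(0)$ is a multiple of $e_1$. Its Hessian $K$ is tridiagonal, with spectrum in $[1,b^2]$ by Gershgorin's theorem.

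Suppose $x$ is supported on the first $j<d$ coordinates. Then $1=(1-x_1)+\sum_{i=2}^{j+1}\theta^{1-i}(\theta x_{i-1}-x_i)$. Since $(1-\theta^2)^{-1}+\sum_{i=1}^j\theta^{-2i}=\theta^{-2j}/(1-\theta^2)$, Cauchy–Schwarz gives

$$\psi(x)\ge\theta^{2j}\psi(0).\tag{7}$$

For $p\ge8d^2$ and $Z\in\mathbb R^{d\times p}$, let $\Psi(Z)=\frac12\langle Z-x^\star e_1^\top,K(Z-x^\star e_1^\top)\rangle$.

**Lemma 4.** *Let $O$ be a Haar-distributed orthogonal map of $\mathbb R^{d\times p}$. With probability at least $3/4$, any randomized method making $q$ queries to $\Psi\circ O^{-1}$ outputs a point of value at least $\frac12e^{-8(q+1)/b}\Psi(0)$.*

*Proof.* Give the method the linear term for free, so that each query reduces to one Hessian product. Let $Z_1,\dots,Z_q$ be the preimages under $O$ of the queried directions, and let $Z_{q+1}$ be the preimage of the output. Put $\mathcal V_j=\operatorname{span}\{e_1e_1^\top,Z_i,KZ_i:i\le j\}$.

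Expose $O$ only as needed, so that after $j$ queries it is known on $\mathcal V_j$. Each exposure reveals the image or preimage of an already determined vector. Hence the unexposed part of $O$ remains Haar distributed. The component of $Z_{j+1}$ orthogonal to $\mathcal V_j$ therefore has a uniform direction, which we generate by projecting a fresh Gaussian matrix $\Gamma_{j+1}$. Thus $Z_{j+1}\in\mathcal V_j+\operatorname{span}\{\Gamma_{j+1}\}$.

Let $\mathcal R\subset\mathbb R^p$ be the span of all rows of $\Gamma_1,\dots,\Gamma_{q+1}$. The matrices with rows in $\mathcal R$ form a $K$-invariant space. By induction, $Z_{q+1}$ is such a matrix plus $xe_1^\top$, with $x$ supported on the first $q+1$ coordinates.

The law of $\mathcal R$ is rotation invariant and $\dim\mathcal R\le d^2\le p/8$. By Markov's inequality, with probability at least $3/4$ there is a unit vector $w\perp\mathcal R$ with $w_1^2\ge1/2$. Then $(Z_{q+1}-x^\star e_1^\top)w=w_1(x-x^\star)$, so $\Psi(Z_{q+1})\ge\psi(x)/2$. Now apply (7). ∎

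**Proof of Proposition 1.** Take $b=\kappa_{\rm LL}$ and $n=3d^2$. Let $A$ be block diagonal with $3d$ copies of $K$, and set $H_{\rm LL}=\mu bA^{-1/2}\succeq\mu I$. Choose $Y_{\rm val}$ so that the UL minimizer has $x^\star$ at the top of its first column and zeros elsewhere. After a permutation of entries, $\Phi=\Psi/b^2$ with $p=9d^3$.

A flattened method performs equally on $\Psi$ and on $\Psi\circ O^{-1}$, so Lemma 4 applies to it.

For BiMuon, both orthogonalization maps send a matrix with one nonzero column to a multiple of itself. By induction, its $j$-th iterate is supported on the first $j$ entries of the first column, so (7) applies. ∎

## Appendix B. Proofs for the Balancing Phase

**Proof of Lemma 1.** Let $D=(t^2I+WW^*)^{-1}=U^2/t^2$. The Wirtinger derivatives satisfy $\partial_{\xi_j}W=E_j$ and $\partial_{\xi_j}W^*=0$. Hence

$$\partial_{\xi_j}(DW)=DE_j(I-W^*DW)=t^{-2}U^2E_jV^2.$$

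The map $W\mapsto DW$ is bounded with bounded derivatives. Gaussian integration by parts, $\mathbb E[\bar\xi_j\varphi]=\mathbb E[\partial_{\xi_j}\varphi]$, therefore gives

$$\mathbb E\operatorname{tr}(DWW^*)=t^{-2}\sum_j\mathbb E\operatorname{tr}(U^2E_jV^2E_j^*)=t^{-2}\,\mathbb E\|UW'V\|_F^2.$$

Finally, $DWW^*=I-U^2$. ∎

We next record three elementary inequalities. From here through Appendix C, $\mathcal H$ abbreviates $\mathcal H_{P,Q}$, and $\mathcal K=M\otimes N$.

*Normalized responses.* If $0\preceq\mathcal H\preceq a\mathcal K$, then $\mathcal H\mathcal K^{-1}\mathcal H\preceq a^2\mathcal K$. Write a probe as $W=M^{1/2}ZN^{1/2}$. The covariance of $Z=\mathcal K^{-1/2}\mathcal H[\Xi]$ has the same eigenvalues as $\mathcal H\mathcal K^{-1}\mathcal H$. Thus

$$\mathbb E\|Z\|_F^2\le a^2\operatorname{tr}M\operatorname{tr}N,\qquad\|\operatorname{Cov}(Z)\|\le a^2\|M\|\|N\|.\tag{8}$$

*Traces.* In the square case, fix Hermitian $U,V\succeq0$ and let $\mathcal D=U\otimes V\succeq0$. For a complex probe $W'$, we have $\mathbb E\|UW'V\|_F^2=\|\mathcal D\mathcal H\|_F^2\ge(\operatorname{tr}\mathcal D\mathcal H)^2/n^2$. Since $\mathcal H\succeq\mathcal K$,

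$$\big(\operatorname{tr}(UM)\operatorname{tr}(VN)\big)^2\le n^2\,\mathbb E\|UW'V\|_F^2.\tag{9}$$

*Determinants.* For $n\times n$ matrices $W_i=M^{1/2}Z_iN^{1/2}$ with $i\le s$,

$$\det\Big(\sum_iW_iW_i^*\Big)^{1/n}\le\det(M)^{1/n}\cdot\frac{s\operatorname{tr}N}{n}\cdot\frac{\sum_i\|Z_i\|_F^2}{n}.\tag{10}$$

To see this, let $\mathbf Z=[Z_1,\dots,Z_s]$ and $\mathbf N=\operatorname{diag}(N,\dots,N)$. By interlacing, $\det(\mathbf Z\mathbf N\mathbf Z^*)$ is at most $\det(\mathbf Z\mathbf Z^*)$ times the product of the $n$ largest eigenvalues of $\mathbf N$. Apply the AM–GM inequality to both factors.

**Proof of Lemma 2.** Condition on the past and on the operator of the round. Rescaling $(\mathcal H,M,N)$ to $(ab\mathcal H,aM,bN)$ changes the updates only by scalars, so assume $\operatorname{tr}M=\operatorname{tr}N=n$. Then $\lambda_M(x),\lambda_N(x)\le1/x$ and $\det(M)^{1/n}=e^{-\omega(M)}$. Put

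$$\gamma_M=-\log\lambda_M(1/8),\qquad\gamma_N=-\log\lambda_N(1/8).$$

Let $\delta$ denote the change in $\omega(M)+\omega(N)$.

Updating $P$ by $U$ gives $\operatorname{tr}M'=\operatorname{tr}(UM)$, because $\operatorname{Im}U$ is antisymmetric. Concavity of $\log\det$ gives $\det\operatorname{Re}U\ge\det U$. Therefore

$$\omega(M')-\omega(M)\le\log\frac{\operatorname{tr}(UM)}n-\frac1n\log\det U.\tag{11}$$

*Left and right moves.* Let $U=(\mathbf W\mathbf W^*)^{-1/2}$, which exists almost surely, and let $\Pi$ be the orthogonal projector onto $\ker\mathbf W$. Apply Lemma 1 to $\mathbf W$, divide by $t^2$, and let $t\downarrow0$. Fatou's lemma gives $\mathbb E\|U\mathbf W'\Pi\|_F^2\le n$.

Let $V\succeq0$ be the square root of the average of the 16 diagonal blocks of $\Pi$. The blocks of $\mathbf W'$ are independent and centered, so $\mathbb E\|UW'V\|_F^2\le n/16$. Since $V\preceq I$ and $\operatorname{tr}V^2=15n/16$,

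$$\operatorname{tr}(VN)\ge\operatorname{tr}(V^2N)\ge n\int_{1/16}^1\lambda_N(x)\,dx\ge\frac n{16}e^{-\gamma_N}.$$

Apply (9) conditionally on $\mathbf W$. It follows that $\alpha=e^{-\gamma_N}\operatorname{tr}(UM)/\sqrt n$ satisfies $\mathbb E\alpha^2\le16$. By (11) and (10),

$$\delta\le\log\alpha+\gamma_N+\frac1{2n}\log\det\frac{\mathbf W\mathbf W^*}{n}\le\log\alpha+\gamma_N-\frac{\omega(M)}2+\frac12\log\frac{16\sum_i\|Z_i\|_F^2}{n^2}.$$

Jensen's inequality and (8) yield

$$\mathbb E[\delta\mid\text{left}]\le-\tfrac12\omega(M)+\gamma_N+\log\kappa_\star+C.\tag{12}$$

The right move satisfies the same bound with $M$ and $N$ exchanged.

*Two-sided move.* The two median singular values are independent and have the same continuous law. The update is therefore made with probability exactly $1/2$.

Put $\tau=t/\sqrt n$ and $\varsigma(x)=\sigma_{\lceil xn\rceil}(W)/\sqrt n$. Define $\varsigma_0$ likewise from $W_0$, so that $\tau=\varsigma_0(1/2)$. Conditionally on $W_0$, Lemma 1 and (9) show that

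$$\beta=\frac{\operatorname{tr}(UM)\operatorname{tr}(VN)}{n^2\tau}\quad\text{satisfies}\quad\mathbb E\beta^2\le1.$$

When the update is made, (11) on both sides gives

$$\delta\le\log\beta+\log\tau+\int_0^1\log\big(1+\varsigma(x)^2/\tau^2\big)\,dx.\tag{13}$$

Let $z=(\|Z\|_F^2+\|Z_0\|_F^2)/n^2$, so that $\mathbb Ez\le2\kappa_\star^2$ by (8). Weyl's inequality gives $\sigma_{3j-2}(W)\le\sigma_j(M^{1/2})\sigma_j(Z)\sigma_j(N^{1/2})$. Taking $j=\lceil xn/3\rceil$, for which $3j-2\le\lceil xn\rceil$, we obtain

$$\max\{\varsigma(x)^2,\varsigma_0(x)^2\}\le\phi(x):=\frac{3z}{x}\,\lambda_M(x/3)\,\lambda_N(x/3).$$

For $x\ge1/2$, the update condition gives $\varsigma(x)\le\tau$, so the integrand in (13) is at most $\log2$. For $x\le1/2$, we have $\tau^2\le\varsigma_0(x)^2\le\phi(x)$, so the integrand is at most $\log(2\phi(x)/\tau^2)$. The terms in $\log\tau$ cancel, and

$$\delta\le\log\beta+\log2+\int_0^{1/2}\log\phi(x)\,dx\le\log\beta+\tfrac12\log z-\tfrac18(\gamma_M+\gamma_N)+C.$$

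The last step uses $\lambda_M(x/3)\lambda_N(x/3)\le9/x^2$ on $(0,3/8)$, and the bound $e^{-\gamma_M-\gamma_N}$ on $[3/8,1/2]$. Bounding $\log\beta\le\beta$ and $\log z\le\log(1+z)$ gives

$$\mathbb E[\delta\mid\text{two-sided}]\le-\tfrac1{16}(\gamma_M+\gamma_N)+\log\kappa_\star+C.\tag{14}$$

Average (12), its right-hand version, and (14) with weights $1/18$, $1/18$ and $16/18$. The terms $\gamma_M$ and $\gamma_N$ cancel, which proves the lemma. ∎

## Appendix C. Proof of the Calibration Guarantee

**Lemma 5.** *Let $R$ be a centered real Gaussian $m\times k$ matrix with $k\ge2m$.*

*(a) If $\operatorname{Cov}(R)\preceq I$, then $\|R\|\le8\sqrt k$ except with probability $e^{-k}$.*

*(b) If $\operatorname{Cov}(R)\succeq I$, then $RR^\top\succeq c_0^2kI$ except with probability $2e^{-k}$, where $c_0\in(0,1)$ is absolute.*

*Proof.* (a) The norm is at most twice the maximum of $u^\top Rv$ over $1/4$-nets of the two unit spheres. There are at most $9^{2k}$ pairs, and each exceeds $4\sqrt k$ with probability at most $e^{-8k}$.

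(b) In distribution, $R=\Gamma+E$, with $\Gamma$ standard Gaussian and independent of $E$. Condition on $E$ and define the norm $|u|_E=\|u\|+\|E^\top u\|/\sqrt k$. The Euclidean unit vectors with $|u|_E\le10$ contain a $c_0$-net for this norm with at most $(21/c_0)^m$ points.

Suppose that $\|\Gamma\|\le8\sqrt k$ and that a unit vector $u$ has $\|R^\top u\|\le c_0\sqrt k$. Then $|u|_E\le10$, and the nearest net point $u'$ has $\|R^\top u'\|\le9c_0\sqrt k$.

For fixed $u'$, the vector $\Gamma^\top u'$ is standard Gaussian. Any ball of radius $a\sqrt k$ has Gaussian measure at most $(a\sqrt e)^k$, by its volume. The union bound is thus at most $(21/c_0)^{k/2}(15c_0)^k\le e^{-k}$ for small $c_0$. Add the failure probability from (a). ∎

**Proof of Lemma 3.** Take an integer $C_0\ge4$, and set $C_1=1/(2c_0^2)$ and $C_2=256C_1$. Let $k=sn\ge4m$ and $\lambda=\lambda_N(1/2)$. Let $J$ hold the top $\lceil n/2\rceil$ orthonormal eigenvectors of $N$.

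The covariance of $W_i+t\Xi_i$ is

$$(\mathcal H+tI)^2\succeq4t\mathcal H\succeq4t\lambda\,M\otimes JJ^\top.$$

Hence the matrices $M^{-1/2}(W_i+t\Xi_i)J/(2\sqrt{t\lambda})$ are independent and have covariance at least $I$. Their concatenation has at least $k/2$ columns. Lemma 5(b) gives $\sum_i(W_i+t\Xi_i)(W_i+t\Xi_i)^\top\succeq2c_0^2kt\lambda M$, which is the lower bound.

By (8) and Lemma 5(a), $\sum_iW_iW_i^\top\preceq64k\kappa_\star^2\|M\|\|N\|^2M$ and $\sum_i\Xi_i\Xi_i^\top\preceq64kI$. The upper bound follows from $(W+t\Xi)(W+t\Xi)^\top\preceq2WW^\top+2t^2\Xi\Xi^\top$. ∎

A Gaussian quadratic form $\langle\Xi,\mathcal H[\Xi]\rangle$ has variance at most $2(\operatorname{tr}\mathcal H)^2$. By Chebyshev's inequality, a trace estimate is within a factor $2$ of the mean eigenvalue of $\mathcal H$ with probability at least $0.99$. We then call it *accurate*.

**Lemma 6 (Whitening).** *Suppose $\|N\|\le\vartheta\lambda_N(1/2)$, the trace estimate is accurate, and the conclusion of Lemma 3 holds in every step. Then left whitening ends with*

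$$\frac{1}{e(C_2\kappa_\star\vartheta)^2}\,I\preceq\lambda_N(\tfrac12)\,M\preceq I.$$

*Proof.* Move a scalar from $N$ to $M$ so that $\lambda_N(1/2)=1$. Then $\operatorname{tr}N/n\in[1/2,\vartheta]$. At $P=I$, we therefore have $\lambda_{\min}(M)/4\le\hat h\le2\kappa_\star\vartheta\|M\|$. The initial rescaling thus ensures $\chi^{-1}I\preceq M\preceq I$.

Given this invariant and $t=\kappa_\star\vartheta/\sqrt\chi$, Lemma 3 yields

$$M\preceq S\preceq\frac{C_2}2\Big(\frac{\kappa_\star^2\vartheta^2}{t}+t\chi\Big)M=C_2\kappa_\star\vartheta\sqrt\chi\,M.$$

So $S^{-1/2}MS^{-1/2}$ satisfies the invariant with the new $\chi$. Each step replaces $\chi/(C_2\kappa_\star\vartheta)^2$ by its square root. This ratio starts below $\kappa^2$, so it ends at most $e$. ∎

**Proof of Theorem 1.** Assume $m\ge n$. If $n\le\log\log\kappa$, line 1 uses $m+n\le2\rho\log\log\kappa$ products. Since $B_{11}A\preceq A'\preceq\kappa_\star B_{11}A$, and likewise for $B'$, both $M$ and $N$ have condition number at most $\kappa_\star$. Only the rescaling below remains in that case.

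Now let $n>\log\log\kappa$. The algorithm has $O(\log\log\kappa)$ rounds, each with $O(\rho)$ products. Each shifted step fails with probability at most $4e^{-C_0n/2}$. For large $C_0$, these probabilities sum to at most $0.01$. The three trace estimates are accurate except with probability $0.03$.

*Line 2.* Restriction to $n$ rows replaces $A$ by a principal submatrix, so (1) still holds. Initially $\omega(M)+\omega(N)\le2\log\kappa$. Iterating Lemma 2 bounds its final expectation by $1+36(\log\kappa_\star+C)$. By Markov's inequality, with probability $0.98$,

$$\omega(M)+\omega(N)\le\Lambda:=C\log\kappa_\star.$$

*Line 3.* Normalize $\operatorname{tr}M=\operatorname{tr}N=n$, so that $t=\hat h\in[1/2,2\kappa_\star]$. Using $\lambda_M(x)\le1/x$ on $(0,1/2)$,

$$-\Lambda\le\int_0^1\log\lambda_M(x)\,dx\le1+\tfrac12\log\lambda_M(\tfrac12).$$

The transposed form of Lemma 3 gives $S\succeq\lambda_M(1/2)N$. Hence $N'=S^{-1/2}NS^{-1/2}$ has $\|N'\|\le e^{2\Lambda+2}$.

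Next, $\mathcal H+tI\preceq2\kappa_\star(M+I)\otimes(N+I)$. Apply (8) and the transposed form of (10) to the shifted probes, with factors $M+I$ and $N+I$. This gives $\mathbb E\det(S)^{1/n}\le C\kappa_\star^2$. With probability $0.99$, therefore, $\det(N')^{1/n}\ge e^{-\Lambda}/(C\kappa_\star^2)$.

Since $\det(N')^{2/n}\le\|N'\|\lambda_{N'}(1/2)$, we conclude that

$$\frac{\|N'\|}{\lambda_{N'}(1/2)}\le\frac{\|N'\|^2}{\det(N')^{2/n}}\le\kappa_\star^{C_3}$$

for an absolute constant $C_3$.

*Lines 4 and 5.* Lemma 6 now gives $\operatorname{cond}(M)\le\vartheta_2$. Its transposed form then gives $\operatorname{cond}(N)\le e(C_2\kappa_\star\vartheta_2)^2$. Thus $\operatorname{cond}(\mathcal K)\le\kappa_\star^{C_4}$ for an absolute $C_4\ge1$. The total failure probability is below $0.1$.

*Line 6.* Any Rayleigh quotient $a$ of $\mathcal H$ lies in $[\lambda_{\min}(\mathcal K),\kappa_\star\|\mathcal K\|]$. Dividing $P$ by $(a\kappa_\star^{C_4})^{1/2}$ places the spectrum of $\mathcal K$ in $[\kappa_\star^{-2C_4-1},1]$. ∎

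## Appendix D. Proof of the Doubly Logarithmic Lower Bound

The instance has $T$ levels of curvature, each roughly the square root of the previous one. The leakage from level $j$ hides all later levels during the first $j$ queries.

**The instance.** Let $U_1,\dots,U_T\in\mathbb R^{n\times2T}$ have independent entries uniform on $[-1,1]$, so that $\|U_j\|\le n$. Put

$$a_j=n^{60(2^{T-j+1}-1)},\qquad A_j=I+\sum_{i\le j}a_iU_iU_i^\top,\qquad\mathcal A_j=A_j\otimes I.$$

Then $a_T=n^{60}$, $a_j=n^{60}a_{j+1}^2$, and $\operatorname{cond}(A_T)\le1+n^3a_1\le\kappa$. With an independent standard Gaussian $n^2\times n^2$ matrix $\Gamma$, define for $0\le j\le T$

$$\mathcal H_j=\mathcal A_j+n^{-4}\big(\mathcal A_j^{1/2}\Gamma+\Gamma^\top\mathcal A_j^{1/2}\big),\qquad h(X)=\tfrac12\langle X,\mathcal H_T[X]\rangle-\frac{\operatorname{tr}X}{\sqrt n}.$$

The event $\mathcal G=\{\|\Gamma\|_F\le n^3\}$ has probability at least $1-n^{-2}$. Since $\mathcal A_T\succeq I$, on $\mathcal G$ we have $\frac23\mathcal A_T\preceq\mathcal H_T\preceq\frac43\mathcal A_T$. This is (1) with $\kappa_\star=2$. Moreover, $A_T-I$ has rank at most $2T^2\le n/2$, so on $\mathcal G$

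$$-\tfrac34\le\min h\le-\tfrac3{16}.\tag{15}$$

By fixing its random seed, we may assume the method is deterministic. Each query reduces to one Hessian product. We may take the queried directions $X_1,\dots,X_{T-1}$ to be orthonormal, and append $X_T$ so that the output lies in the span of all $T$ directions. The space $\mathcal Q_j=\operatorname{span}\{X_1,\dots,X_j\}$ is determined by the first $j-1$ answers.

**Step 1: a fresh level acts injectively.** Put $\eta=n^{-5}$. Let $\mathcal B_j$ be the event that $\|U_j^\top X\|_F<\eta$ for some unit $X\in\mathcal Q_j$. Suppose first that $\mathcal Q_j$ is independent of $U_j$.

A fixed unit $X$ has an entry of magnitude at least $1/n$. Each column $u$ of $U_j$ therefore satisfies $\Pr(\|u^\top X\|\le2\eta)\le2\eta n$. A union bound over an $(\eta/n)$-net of the unit sphere of $\mathcal Q_j$ gives

$$\Pr(\mathcal B_j)\le(3n/\eta)^T(2\eta n)^{2T}\le12/n^2.\tag{16}$$

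**Step 2: the transcript density.** Fix $U_1,\dots,U_T$ and let the oracle use $\mathcal H_i$. Let $\Pi$ be the orthogonal projector onto $\mathcal Q_j$. The first $j$ answers reveal exactly the projection of $\mathcal H_i$ onto

$$\mathcal E=\{E=E^\top:\Pi^\perp E\Pi^\perp=0\}.$$

Each answer consists of coordinates of a Gaussian matrix in an orthonormal system chosen from the earlier answers. Its conditional law is the same as if that system had been fixed in advance. By the chain rule for densities, the density of a transcript equals the Gaussian density of this projection, with $\mathcal E$ held fixed at its realized value. The mean is the projection of $\mathcal A_i$, and the covariance form is

$$\Sigma_i(E)=4n^{-8}\operatorname{tr}(E\mathcal A_iE).$$

**Step 3: level $j$ hides the later levels.** Let $1\le j<i\le T$ and suppose $\mathcal B_j$ does not occur. Let $\mathcal U$ be the map $X\mapsto U_j^\top X$. For $E\in\mathcal E$, put $E_1=\Pi E\Pi$ and $E_2=\Pi E\Pi^\perp$.

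From $\mathcal UE\Pi^\perp=\mathcal UE_2$ and $\mathcal UE\Pi=\mathcal UE_1+\mathcal UE_2^\top$, we get

$$\eta\|E_2\|_F\le\|\mathcal UE\|_F,\qquad\eta\|E_1\|_F\le\|\mathcal UE\|_F+n\|E_2\|_F.$$

Hence $\|E\|_F\le2n^{11}\|\mathcal UE\|_F$, and

$$\Sigma_j(E)\ge4n^{-8}a_j\|\mathcal UE\|_F^2\ge n^{30}a_{j+1}^2\|E\|_F^2.$$

On the other hand, $0\preceq\mathcal A_i-\mathcal A_j\preceq n^3a_{j+1}I$, so $\|\mathcal A_i-\mathcal A_j\|_F\le n^4a_{j+1}$.

Choose affine coordinates $w$ on $\mathcal E$ in which the Gaussian for $\mathcal H_j$ is standard. In these coordinates, the Gaussian for $\mathcal H_i$ has a mean of norm at most $n^{-11}$, and a covariance between $I$ and $(1+n^{-30})I$. When the oracle uses $\mathcal H_j$, the observed $w$ is the image of $\Gamma$ under a partial isometry, so $\|w\|\le n^3$ on $\mathcal G$. Since $\dim\mathcal E\le n^4$, on $\mathcal G\setminus\mathcal B_j$ the two transcript densities satisfy

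$$\log\frac{p_i}{p_j}\ge-\tfrac12n^{-26}-n^{-8}-\tfrac12n^{-22}\ge-n^{-2}.\tag{17}$$

**Step 4: induction.** Let $\mathbb P_i$ denote the experiment in which the oracle uses $\mathcal H_i$. Let $\varepsilon_j$ be the maximum over $i\ge j$ of the total variation distance between the laws, under $\mathbb P_i$ and $\mathbb P_j$, of $U_1,\dots,U_T$ together with the first $j$ answers. Clearly $\varepsilon_0=0$.

Under $\mathbb P_{j-1}$, the space $\mathcal Q_j$ is independent of $U_j$. By (16), $\mathbb P_j(\mathcal B_j)\le\varepsilon_{j-1}+12/n^2$. By (17), for $j<T$,

$$\varepsilon_j\le\mathbb P_j(\mathcal B_j)+\Pr(\mathcal G^c)+n^{-2}\le\varepsilon_{j-1}+14/n^2.$$

It follows that $\mathbb P_T(\mathcal B_T\cup\mathcal G^c)\le15T/n^2<0.1$.

Outside this event, the output $\widehat X\in\mathcal Q_T$ satisfies

$$\langle\widehat X,\mathcal H_T[\widehat X]\rangle\ge\tfrac23a_T\eta^2\|\widehat X\|_F^2=\tfrac23n^{50}\|\widehat X\|_F^2.$$

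Hence $h(\widehat X)\ge-n^{-50}$, and by (15) the initial gap has not been halved. Averaging over the seed yields a fixed instance in $\mathcal G$ on which the method fails with probability at least $0.9$. This proves Theorem 2. ∎

## Appendix E. Proof of the One-Sided Complexity

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $\xi$ and any square matrix $E$,

$$\Pr\big(|\xi^\top E\xi-\operatorname{tr}E|>x\big)\le2\exp\big(-c\min\{x^2/\|E\|_F^2,\ x/\|E\|\}\big).$$

**Lemma 7 (Partial Trace).** *Suppose $0\prec\mathcal H_{P,Q}\preceq aI$. From $s$ real probes, form $\widehat S=\frac1{2sn}\sum_i(W_i\Xi_i^\top+\Xi_iW_i^\top)$, and let $\bar S=\mathbb E\widehat S$. Then $\frac{\operatorname{tr}N}nM\preceq\bar S\preceq\kappa_\star\frac{\operatorname{tr}N}nM$. For each $t>0$, except with probability $2\cdot9^me^{-csnt/a}$,*

$$\tfrac12\bar S-tI\preceq\widehat S\preceq\tfrac32\bar S+tI.$$

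*Proof.* For a unit vector $u$, let $E=(uu^\top\otimes I)\mathcal H_{P,Q}$ and $v=u^\top\bar Su$. Then $sn\,u^\top\widehat Su=\sum_i\langle\Xi_i,E[\Xi_i]\rangle$ and $\operatorname{tr}E=nv$. The bounds on $\bar S$ follow from those on $\mathcal H_{P,Q}$.

We have $\|E\|\le a$ and $\|E\|_F^2\le anv$. Since $(v+2t)^2\ge8vt$, Hanson–Wright gives

$$\Pr\big(|u^\top(\widehat S-\bar S)u|>\tfrac14(v+2t)\big)\le2e^{-csnt/a}.$$

Apply this in the directions $(\bar S+2tI)^{-1/2}w$, for $w$ in a $1/4$-net of the unit sphere. We obtain $\pm(\widehat S-\bar S)\preceq\frac12(\bar S+2tI)$. ∎

**Proof of Theorem 3: upper bound.** Keep $Q=I$ and use the Hessian at $0$. We first find $P$ with $(7\kappa_\star)^{-1}I\preceq M\preceq I$. If $m\le\log\log\kappa$, take $P=A'^{-1/2}$ as in line 1 of Algorithm 1, at a cost of $m$ products.

Otherwise, run left whitening with $\vartheta=1$. By Lemma 6, it gives $\chi^{-1}I\preceq M\preceq I$ with $\chi=C\kappa_\star^2$.

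Next, apply Lemma 7 with $a=\kappa_\star$, $t=1/8$ and $s=\lceil C\kappa_\star m/n\rceil$. The matrix $S=2\widehat S+\frac14I$ satisfies

$$M\preceq S\preceq3\kappa_\star M+\tfrac12I\preceq(3\kappa_\star+\chi/2)M.$$

The update $P\leftarrow PS^{-1/2}$ thus replaces $\chi$ by $3\kappa_\star+\chi/2$. After $O(\log\kappa_\star)$ repetitions, $\chi\le7\kappa_\star$.

There are $O(\log\kappa)$ steps in all. Each fails with probability at most $e^{-C'm}$, where $C'$ can be made as large as needed. Since $m>\log\log\kappa$, the total failure probability, including the trace estimate, is below $0.1$.

The function $\widetilde X\mapsto h(P\widetilde X)$ now has Hessian between $(7\kappa_\star)^{-1}I$ and $\kappa_\star I$. After $j$ steps, the accelerated gradient method has relative gap at most $2(1-1/(\sqrt7\kappa_\star))^j$ (Nesterov, 2004, Section 2.2). This gives the stated count.

**Lower bound.** Take $b=\kappa_\star$ in Lemma 4 and $n=dp$. View $\Psi\circ O^{-1}$ as a function on $\mathbb R^n$. Its Hessian $H$ has spectrum in $[1,\kappa_\star^2]$. On $\mathbb R^{n\times n}$, define

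$$h(X)=\Psi(O^{-1}Xe_1)+\frac{\kappa_\star}2\sum_{j\ge2}\|Xe_j\|^2.$$

Let $A$ be $H$ with its eigenvalues capped at $\kappa_\star$. Both $H$ and $\kappa_\star I$ lie between $A$ and $\kappa_\star A$, and $\operatorname{cond}(A)\le\kappa_\star\le\kappa$. So $h$ belongs to the one-sided class.

A query to $h$ is simulated by one query to $\Psi\circ O^{-1}$. By Lemma 4, success with probability $2/3$ requires

$$q+1\ge\frac{\kappa_\star}8\log\frac1{2\epsilon}\ge\frac{\kappa_\star}{16}\log\frac1\epsilon.$$

At least one query is always needed, and Theorem 2 gives $q=\Omega(\log\log\kappa)$. The maximum of these bounds is at least a constant times their sum. ∎

**Proof of Remark 2.** After Theorem 1, $\kappa_\star^{-C}I\preceq\mathcal H_{P,Q}\preceq\kappa_\star I$. With $t=\kappa_\star^{-C}/4$ and $\rho\kappa_\star^{O(1)}$ probes, Lemma 7 gives $\frac14\bar S\preceq\widehat S\preceq\frac74\bar S$ with probability $0.99$. Thus $\widehat S^{-1/2}M\widehat S^{-1/2}$ has condition number at most $7\kappa_\star$. Compute the corresponding right estimate, and apply both updates. All Hessians then have spectrum in a common interval of ratio $49\kappa_\star^3$. ∎

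## Appendix F. Proofs for Calibrated Bilevel Optimization

**Proof of Theorem 4(i).** At the initial point, every sampled LL Hessian lies between $\mu\mathcal S_Y^2$ and $L\mathcal S_Y^2$. Apply Theorem 1 with $\kappa_\star=\max\{2,L/\mu\}$. Let $\mathcal P_Y$ be $\sqrt\mu$ times the resulting map $\Delta\mapsto P\Delta Q^\top$. Then $\mathcal R_Y=\mathcal S_Y\mathcal P_Y$ has singular values in $[c_Y,1]$, where $c_Y>0$ depends only on $L/\mu$.

In case (a), take $\mathcal P_X=I$ and $c_X=1$. In case (b), write the sampled mixed derivative as $\mathcal J=D_X\nabla_YG=\mathcal S_Y\bar{\mathcal J}\mathcal S_X$. Then

$$c_Y^2\nu^2\,\mathcal S_X^2\preceq\mathcal J^*\mathcal P_Y\mathcal P_Y^*\mathcal J=\mathcal S_X\bar{\mathcal J}^*\mathcal R_Y\mathcal R_Y^*\bar{\mathcal J}\mathcal S_X\preceq L^2\mathcal S_X^2.$$

One product with this operator costs two oracle calls. Theorem 1, followed by multiplication by $c_Y\nu$, gives a Kronecker map $\mathcal P_X$ such that $\mathcal R_X=\mathcal S_X\mathcal P_X$ has singular values in $[c_X,1]$. Here $c_X>0$ depends only on $L/\mu$ and $L/\nu$. Both calibrations succeed with probability at least $0.8$.

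Substitute $X=\mathcal P_X\widetilde X$ and $Y=\mathcal P_Y\widetilde Y$. The new sample functions are $\bar F$ and $\bar G$ composed with the contraction $(\mathcal R_X,\mathcal R_Y)$. Compared with $(\bar F,\bar G)$:

- No Lipschitz constant or variance increases.
- The LL strong convexity is at least $c_Y^2\mu$.
- The initial UL gap is unchanged, and the initial LL distance grows by a factor of at most $1/c_Y$.

The new problem is therefore standard, with constants free of $\kappa$. Each of its oracle calls costs one original call, and its hypergradient is $\mathcal R_X^*\mathcal S_X^{-1}\nabla\Phi$. Since $\mathcal R_X^*$ is a left and a right matrix multiplication, it shrinks the Frobenius and nuclear norms by a factor no smaller than $c_X$.

Applying (6) gives the nuclear-norm statement. Applying (6) with $\widetilde X$ reshaped into one column, so that $r=1$, gives the dimension-free Frobenius statement. ∎

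**Proof of Theorem 4(ii).** Take $h$ and $\mathcal H=\mathcal H_T$ from Appendix D, on the event $\mathcal G$. Set

$$g(X,Y)=\tfrac12\langle Y-X,\mathcal H[Y-X]\rangle,\qquad f(X,Y)=\sqrt{1+h(Y)},\qquad\mathcal S_X=\mathcal S_Y=\mathcal A_T^{1/2},$$

with $X_0=Y_0=0$. Then $Y^\star(X)=X$.

In the hidden coordinates, $\mathcal H$ has spectrum in $[2/3,4/3]$, so (b) holds with $\nu=2/3$. By (15), $\bar f$ is the square root of a constant in $[1/4,1]$ plus a well-conditioned nonnegative quadratic. It is therefore Lipschitz and smooth with absolute constants, and the initial gap is at most $1$. Each bilevel oracle call is simulated by at most three products with $\mathcal H$.

Let $D=h(\widehat X)-\min h$. Strong convexity in the hidden coordinates gives $\|\mathcal S_X^{-1}\nabla h(\widehat X)\|_F^2\ge\frac43D$. Since $1+h(\widehat X)\le1+D$,

$$\|\mathcal S_X^{-1}\nabla\Phi(\widehat X)\|_F^2\ge\frac{D}{3(1+D)}.$$

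With fewer than $T/3$ calls, Theorem 2 and (15) give an instance on which $D\ge3/32$ with probability at least $0.9$. The right-hand side is then at least $1/35>1/36$. ∎
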